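\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\SetKwInput{KwInit}{Initialization}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\E}}

\begin{document}

\title{Odd Cycles Replace Error Correction: When Span-Based Distributed Methods Converge Linearly under Broadcast Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed methods with inexact communication usually owe their accuracy to error correction, which requires each node to know the distorted version of its own message. We determine when this knowledge is needed. We consider a fixed, known, connected and undirected network in which all neighbors of a node receive the same distorted broadcast. The distortion is unbiased, and its variance is at most $\sigma_c^2$ times the squared norm of the message. Our lower bounds hold in high dimension for span methods, that is, methods that only form linear combinations of gradients and received vectors. If no node observes its own distortion, then span methods can converge linearly on all smooth strongly convex problems if and only if the network contains an odd cycle. For averaging on any such network, the best exponent of the mean squared error is $\ln(1+\sigma_c^{-2})/\rho$ up to an absolute constant, where $\rho$ is the inverse partition connectivity of the family of neighborhoods. We have $\rho=1$ for every regular network with an odd cycle. On bipartite networks the minimax averaging error after $T$ rounds is of order $1/T$, and we find its exact constant. Finally, for networks with an odd cycle we give an accelerated stochastic gradient method that converges linearly in the number of communication rounds and has a linear speedup in the number of samples.
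\end{abstract}

\section{Introduction}

Many tasks in estimation, control and machine learning ask the $n$ nodes of a network $\G$ to solve
\begin{equation}\label{eq:prob}
\min_{x\in\mathbb{R}^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only node $i$ has access to $f_i$. The standard approach alternates local gradient steps with exchanges between neighbors~\cite{nedic}. In practice both operations are inexact. Gradients are estimated from samples, and messages are distorted by quantizers or by transmitter hardware.

Iakovidou and Wei~\cite{source} studied the two kinds of error together. In their S-NEAR-DGD method, a node that wants to send $m$ delivers one distorted vector $q$ to all of its neighbors, and it adds the correction $m-q$ to its own state. They proved that, with this correction, the communication error is bounded independently of the number of consensus rounds. They also examined two variants without the correction, one of which is meant for nodes that have no access to $q$. Their bound for uncorrected consensus grows with the number of rounds, and gradient tracking methods diverged under both variants in their experiments.

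These findings raise a basic question. Is the loss caused by the particular algorithms, or does a node really need to observe its own distortion for the network to converge quickly to the solution? We show that the answer depends on the network, through a quantity that is different from its spectral gap. For example, a ring with $101$ nodes admits linear convergence without error correction, at an averaging exponent within an absolute constant of the one available with it. On a ring with $100$ nodes, no span method has a worst-case error below order $1/T$ after $T$ rounds.

\subsection{Literature review}

\subsubsection{Methods in which the sender observes the distortion}
Subtracting one's own quantized message preserves the network average~\cite{carli,source}. If nodes also transmit differences from previously shared vectors, then the distortion vanishes as the iterates converge. This gives linear convergence for averaging and for strongly convex problems~\cite{choco,kovalev,michelusi}, and it can be combined with accelerated gossip~\cite{yang}. All of these methods require the sender to know what was received.

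\subsubsection{Methods in which the sender does not observe the distortion}
Under uncorrected noise, the average of the consensus iterates performs a random walk~\cite{xiao}. The usual remedies are small or decaying gains and averaging over time~\cite{srivastava,noorshams,shah,wang}; see~\cite{survey} for a recent account. For strongly convex problems, the best mean square rate that we know of is the $O(1/T)$ rate of Zhao and Liu~\cite{zhao}. As in~\cite{source}, their noise is attached to the sender and has bounded variance. Linear convergence without acknowledgments is known for packet drops~\cite{runningsums}, but there the packets that do arrive are exact.

\subsubsection{Feedback in communication networks}
On a single Gaussian link, linear schemes reduce the error exponentially when noiseless feedback is available~\cite{sk}, and they lose this ability when the feedback is noisy~\cite{klw}. Linear feedback schemes have been pipelined along a line of relays in~\cite{velocity}. Packet radio networks have long used an overheard retransmission as an acknowledgment~\cite{jubin}. Our algorithm combines these ideas. The graph parameter that governs its rate is a form of the partition connectivity of hypergraphs~\cite{fkk}, which also appears in secret key agreement~\cite{chan}. Digital error-correcting codes can make noisy networks reliable by other means~\cite{rs}. They are not span methods, and our lower bounds do not apply to them.

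\subsection{Contributions}

We give a node a loop if it observes its own distorted broadcast. Networks with full, partial and no error correction are then covered by the same statements. Let $\N_j$ be the set of nodes that hear node $j$. We say that $j$ \emph{crosses} a partition $\Pi$ of the nodes if $\N_j$ meets at least two parts, and we let $c(\Pi)$ be the number of crossing nodes. Define
\begin{equation}\label{eq:rho}
\rho=\max_{|\Pi|\ge2}\frac{|\Pi|}{c(\Pi)}\in[1,\infty],\qquad \C=\ln\left(1+\sigma_c^{-2}\right),
\end{equation}
where $\sigma_c^2$ is the noise-to-signal ratio of a broadcast. The results below hold under the assumptions of Section~\ref{sec:method}. Minimax statements refer to span methods and to the worst case over the dimension.
\begin{enumerate}
\item \emph{The optimal linear rate.} On every non-bipartite network and for every $\sigma_c>0$, the minimax error of averaging is $\exp(-\Theta(\C T/\rho))$ as $T\to\infty$, with absolute constants (Theorem~\ref{thm:rate}). Full error correction gives $\rho=1$. Removing it therefore costs a factor of order $\rho$. One odd cycle or one loop already makes $\rho$ at most the maximum degree.
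\item \emph{The exact error on bipartite networks.} Here $\rho=\infty$. If the two sides contain fractions $\alpha_0$ and $\alpha_1$ of the nodes, then the minimax error of averaging is asymptotic to $\alpha_0\alpha_1(\sqrt{\alpha_0}+\sqrt{\alpha_1})^2\sigma_c^2/(nT)$, whatever the edges are (Theorem~\ref{thm:bip}).
\item \emph{Accelerated stochastic optimization.} On non-bipartite networks, our ECHO method solves~\eqref{eq:prob} to mean squared error $\varepsilon$ in a number of rounds that is logarithmic in $1/\varepsilon$, with the optimal leading term in the number of samples (Theorem~\ref{thm:echo}). For bounded degree and bounded $\sigma_c$, it uses $O((D+\ln\kappa)\sqrt\kappa\ln(\kappa/\varepsilon))$ rounds, where $D$ is the diameter, $\kappa$ is the condition number and the local minimizers lie in the unit ball.
\end{enumerate}
The linear rates also hold for noise of fixed variance under a mean square power limit (Remark~\ref{rem:fixed}). They rely on all neighbors receiving the same vector, and we do not claim them when each receiver adds its own noise.

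Section~\ref{sec:method} describes the model and the method, and Section~\ref{sec:analysis} contains the analysis. Section~\ref{sec:examples} evaluates the results on specific networks, and Section~\ref{sec:conclusion} concludes. The Appendix treats directed networks.

\subsection{Notation}
The node set is $\V$, with $n=|\V|\ge2$. The network is connected and undirected, so $i\in\N_j$ if and only if $j\in\N_i$. A loop at $j$ means $j\in\N_j$. We call $\G$ \emph{bipartite} if it has neither a loop nor an odd cycle. We write $d=\max_j|\N_j|$ and let $D$ be the diameter of $\G$. The Euclidean norm is $\|\cdot\|$, and $\rms{X}=(\E\|X\|^2)^{1/2}$ for a random vector $X$. The minimizer of $f$ is $x^\star$, and $f^\star=f(x^\star)$.

\section{The ECHO method}\label{sec:method}

We begin with the assumptions and with the class of methods against which we compare. We then describe a two-hop transmission, build two network operations from it, and state the method.

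\begin{assum}\textbf{(Local functions)}\label{as:f}
Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and its minimizer has norm at most $R$. We set $\kappa=L/\mu$.
\end{assum}

\begin{assum}\textbf{(Communication)}\label{as:c}
In each round, each node $j$ may broadcast one vector $m\in\mathbb{R}^p$. All nodes of $\N_j$ receive the same vector $q=m+\omega$, and no other node observes $q$. Given the past and the messages of the round, the errors of different nodes are independent, have mean zero and satisfy $\E\|\omega\|^2\le\sigma_c^2\|m\|^2$, where $\sigma_c>0$.
\end{assum}

\begin{assum}\textbf{(Computation)}\label{as:g}
A query of node $i$ at a point $x$ returns $\nabla f_i(x)+\zeta$. Given the past, the errors of different queries are independent, have mean zero and satisfy $\E\|\zeta\|^2\le\sigma_g^2$.
\end{assum}

Assumption~\ref{as:c} is a scale-free version of the noise model in~\cite{source}. Some relation between signal and noise is necessary, because a node could otherwise remove the noise by amplifying its messages. The next definition follows the black-box model of~\cite{scaman}.

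\begin{defn}\textbf{(Span methods)}
The memory of a node is the linear span of the vectors that it has received and of the answers to its gradient queries. In a span method, every query point, message and output of a node belongs to its current memory. The coefficients are unrestricted. They may depend on the network and on the past of all nodes.
\end{defn}

The methods of~\cite{nedic,source,shah,zhao}, started from the origin, are span methods. The \emph{averaging problem} is the case $f_i(x)=\frac12\|x-a_i\|^2$ with $\|a_i\|\le1$ and exact gradients. Its solution is $\bar a=\frac1n\sum_ia_i$. Its minimax error is
\[
\MSE(T)=\sup_{p}\ \inf_{\text{span methods}}\ \sup_{\text{inputs, noise}}\ \frac1n\sum_{i=1}^n\E\|\hat x_i-\bar a\|^2,
\]
where $\hat x_i$ is the output of node $i$ after $T$ rounds and the noise satisfies Assumption~\ref{as:c}. Our algorithms work in every dimension.

\subsection{Echoes and the two-step graph}

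Fix the constants
\begin{equation}\label{eq:theta}
b=\lceil243\sigma_c^2\rceil,\qquad \theta=\sqrt{3\sigma_c^2/b}\le1/9.
\end{equation}
Suppose that node $i$ holds a vector $m$ and that $j\in\N_i$. To \emph{echo $m$ through $j$}, node $i$ broadcasts $m$ for $b$ rounds. Node $j$ averages the copies that it receives and broadcasts this average for $b$ rounds. Every node of $\N_j$ averages these $b$ broadcasts and obtains the same vector $\hat m$.

Since $i\in\N_j$, the originator knows $\hat m$ exactly, even though neither $i$ nor $j$ has observed its own distortion. An echo is thus a noisy link with perfect feedback between nodes that have a common neighbor.

Accordingly, the \emph{two-step graph} joins two distinct nodes if they belong to a common set $\N_j$. A \emph{two-step tree} is a tree in this graph in which each edge is assigned one such node $j$, called its \emph{hub}. The \emph{load} $\ell$ of the tree is the largest number of edges assigned to one hub. We write $h$ for the diameter of the tree. Once a root is chosen, $\pi(i)$ is the parent of $i$, $\mathrm{ch}(i)$ is its set of children, and $\mathrm{dep}(i)\le h$ is its depth.

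\subsection{Collection and distribution}

\emph{Collection} brings the sum of vectors $a_i$, held by the nodes of a two-step tree, to its root $o$. Each $i\neq o$ has a register $s_i$ that is known to both $i$ and $\pi(i)$. Define
\[
r_i=a_i+\sum_{l\in\mathrm{ch}(i)}s_l-s_i\quad(i\ne o),\qquad \Sigma=a_o+\sum_{l\in\mathrm{ch}(o)}s_l.
\]
Node $i$ knows its \emph{residual} $r_i$, and the root knows $\Sigma$. The registers cancel in the sum, so
\begin{equation}\label{eq:conserve}
\sum_ia_i=\Sigma+\sum_{i\ne o}r_i.
\end{equation}
In a \emph{collection step}, each $i\ne o$ echoes $r_i$ through the hub of the edge $\{i,\pi(i)\}$. Both endpoints then add $\hat r_i$ to $s_i$. Each node originates at most one echo and forwards at most $\ell$.

\emph{Distribution} spreads a vector $y$ held by a node $o$. We root the tree at a neighbor $o'\in\N_o$. Each tree node $j$ has a register $z_j$ that is known to all of $\N_j$, but need not be known to $j$. Define the \emph{discrepancies}
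\[
\delta_{o'}=y-z_{o'},\qquad \delta_j=z_{\pi(j)}-z_j\quad(j\ne o').
\]
Node $o$ knows $\delta_{o'}$. The hub of the edge $\{j,\pi(j)\}$ hears both endpoints, so it knows $\delta_j$. In a \emph{distribution step}, each $\delta_j$ is echoed through $j$ by the node that knows it, and the nodes of $\N_j$ add $\hat\delta_j$ to $z_j$. Each node originates at most $\ell+1$ echoes and forwards at most one. A node \emph{reads} its estimate of $y$ from the register of a fixed neighbor in the tree.

Performing all first hops before all second hops, a step of either kind takes at most $b(\ell+2)$ rounds.

\subsection{The ECHO method}

Let $\G$ be non-bipartite, and fix a spanning two-step tree. Such a tree exists by Lemma~\ref{lem:trees} below. Node $o$ runs Nesterov's method~\cite{nesterov} with geometrically growing batches~\cite{friedlander}. The registers are never reset, so each call to collection or distribution only has to transmit the change since the previous call. The parameters are
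\begin{gather*}
\tau=\kappa^{-1/2},\qquad \gamma=\frac{1-\tau}{1+\tau},\qquad U_k^2=\kappa R^2\left(1-\frac\tau4\right)^k,\\
B_k=\max\left\{1,\left\lceil\frac{16\sigma_g^2}{n\tau L\mu U_k^2}\right\rceil\right\},\qquad S=\left\lceil\frac{\ln(65\kappa n^{3/2})}{\ln(1/\theta)}\right\rceil.
\end{gather*}

\begin{algorithm}[h]
\KwInit{Set $x_0=w_0=0$ and set all registers to $0$}
\For{$k=0,1,\dots$}{
Node $o$ sets $y_k=x_k+\gamma w_k$\\
Run $2(h+S)$ distribution steps for $y_k$; node $i$ reads its estimate $\hat y_{i,k}$\\
Node $i$ averages $B_k$ gradient queries at $\hat y_{i,k}$ to obtain $g_{i,k}$\\
Run $2(h+S)$ collection steps with inputs $g_{i,k}$; node $o$ sets $\hat g_k=\Sigma/n$\\
Node $o$ sets $w_{k+1}=\gamma w_k-\hat g_k/L$ and $x_{k+1}=x_k+w_{k+1}$
}
\caption{ECHO}\label{alg:echo}
\end{algorithm}

ECHO is a span method. It never uses the distorted broadcast of a node at that node, unless the node has a loop.

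\section{Convergence Analysis}\label{sec:analysis}

Assumptions~\ref{as:f}--\ref{as:g} are in force throughout. We first collect the tools for the upper and lower bounds, and then prove the main results.

\subsection{Preliminaries}

Lemmas~\ref{lem:rho} and~\ref{lem:trees} relate $\rho$ to the network and to two-step trees. Lemma~\ref{lem:contract} bounds the errors of collection and distribution, and Lemma~\ref{lem:nesterov} recalls the progress of an accelerated step. Lemmas~\ref{lem:gram} and~\ref{lem:gauge} prepare the lower bounds.

\begin{lem}\textbf{(Properties of $\rho$)}\label{lem:rho}
If $\G$ is bipartite, then the components of the two-step graph are its two sides, and $\rho=\infty$. Otherwise the two-step graph is connected and $1\le\rho\le d$. Moreover, $\rho=1$ if $\G$ is non-bipartite and regular, or if every node has a loop.
\end{lem}

\begin{proof}
Two nodes lie in the same component of the two-step graph if and only if $\G$ has a walk of even length between them. This gives the statements about components. No node crosses the partition of a bipartite network into its sides, so $\rho=\infty$ in that case. The partition into singletons shows that $\rho\ge1$ always.

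Let $\G$ be non-bipartite and let $|\Pi|\ge2$. Since the two-step graph is connected, every part meets the neighborhood of some crossing node. Each neighborhood meets at most $d$ parts, so $d\,c(\Pi)\ge|\Pi|$.

If $|\N_j|=d$ for all $j$, then $\sum_j|\N_j\cap P|=d|P|$ for each part $P$. A node that does not cross contributes $0$ or $d$ to this sum. The crossing nodes therefore contribute a positive multiple of $d$. Summing over the parts gives $d\,c(\Pi)\ge d|\Pi|$.

Finally, every part contains a node with a neighbor outside the part. If that node has a loop, then it crosses $\Pi$. Hence $c(\Pi)\ge|\Pi|$ when all nodes have loops.
\end{proof}

We use the following theorem on hypergraphs~\cite{fkk}. Suppose that a family of subsets of $\V$, with repetitions allowed, is such that for every partition $\Pi$ at least $|\Pi|-1$ members meet two or more parts. Then one can choose pairs of nodes from distinct members of the family so that the pairs form a spanning tree of $\V$.

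\begin{lem}\textbf{(Two-step trees)}\label{lem:trees}
A non-bipartite network has a spanning two-step tree with $\ell\le\lceil\rho\rceil$. It also has one with $\ell\le d$ and $h\le4D$.
\end{lem}

\begin{proof}
For the first tree, apply the theorem above to the family consisting of $\lceil\rho\rceil$ copies of each $\N_j$. Its hypothesis holds by~\eqref{eq:rho}.

For the second tree, fix a node $o$. Some edge or loop joins two nodes at equal distance from $o$, so there is a closed walk through $o$ of odd length at most $2D+1$. Every node is thus reached from $o$ by a walk of even length at most $3D+1\le4D$. A breadth-first tree of the two-step graph has depth at most $2D$ and diameter at most $4D$. The edges assigned to a hub $j$ form a forest on $\N_j$, so there are fewer than $d$ of them.
\end{proof}

\begin{lem}\textbf{(Collection and distribution errors)}\label{lem:contract}
Let $M>0$ and let $S\ge0$ be an integer. Consider any two-step tree and any current values of the registers.
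\begin{enumerate}
\item If $\rms{r_i}\le M$ for all $i\neq o$, then after $2(h+S)$ collection steps we have $\sum_{i\ne o}\rms{r_i}\le n\theta^SM$.
\item If $\rms{\delta_j}\le M$ for all $j$, then after $2(h+S)$ distribution steps we have $\rms{\delta_j}\le\theta^SM$ and $\rms{y-z_j}\le n\theta^SM$ for all $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider first one echo of a vector with $\rms{m}\le M'$, and put $\beta=\sigma_c^2/b\le1$. Errors from different rounds are orthogonal. The first hop therefore adds mean squared error at most $\beta M'^2$, and the second adds at most $\beta(1+\beta)M'^2$. The total is at most $3\beta M'^2$, so
\begin{equation}\label{eq:echo}
\rms{\hat m-m}\le\theta M',\qquad \rms{\hat m}\le(1+\theta)M'.
\end{equation}

A collection step replaces $r_i$ by $(r_i-\hat r_i)+\sum_{l\in\mathrm{ch}(i)}\hat r_l$. By~\eqref{eq:echo}, $\rms{r_i}$ is bounded by the deterministic number $M_i$ that starts at $M$ and is updated by
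\[
M_i\leftarrow\theta M_i+(1+\theta)\sum_{l\in\mathrm{ch}(i)}M_l.
\]
Let $\Psi=\sum_{i\ne o}\theta^{-\mathrm{dep}(i)}M_i$. One step multiplies $\Psi$ by at most $\theta+(1+\theta)\theta\le3\theta$. Since $(3\theta)^2\le\theta$, two steps multiply it by at most $\theta$. Initially $\Psi\le n\theta^{-h}M$, and $\sum_iM_i\le\Psi$ at all times. This proves the first claim.

A distribution step replaces $\delta_j$ by $(\delta_j-\hat\delta_j)+\hat\delta_{\pi(j)}$, where the last term is absent at the root. The bounds now obey $M_j\leftarrow\theta M_j+(1+\theta)M_{\pi(j)}$. One step multiplies $\Psi'=\max_j\theta^{\mathrm{dep}(j)}M_j$ by at most $3\theta$. Initially $\Psi'\le M$, and $M_j\le\theta^{-h}\Psi'$ at all times. This gives the bound on $\delta_j$. Finally, $y-z_j$ is the sum of the at most $n$ discrepancies on the path from $o'$ to $j$.
\end{proof}

We also record that
\begin{equation}\label{eq:capacity}
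\frac{\ln(1/\theta)}{b}\ge\frac{\C}{243}.
\end{equation}
Indeed, if $b=1$, then $\sigma_c^{-2}\ge243$ and $\theta^{-4}=\sigma_c^{-4}/9\ge1+\sigma_c^{-2}$. If $b\ge2$, then $b\le486\sigma_c^2$, $\ln(1/\theta)\ge2$ and $\C\le\sigma_c^{-2}$.

The next lemma is standard~\cite{nesterov}. We include its short proof to fix the form that we need.

\begin{lem}\textbf{(Accelerated step)}\label{lem:nesterov}
For $x,w\in\mathbb{R}^p$, let $v=x+(\tau^{-1}-1)w$ and
\[
\Phi(x,w)=f(x)-f^\star+\frac\mu2\|v-x^\star\|^2.
\]
Let $y=x+\gamma w$, $w^+=\gamma w-\nabla f(y)/L$ and $x^+=x+w^+$. Then $y=(x+\tau v)/(1+\tau)$ and $\Phi(x^+,w^+)\le(1-\tau)\Phi(x,w)$.
\end{lem}

\begin{proof}
Write $G=\nabla f(y)$ and $\tilde v=(1-\tau)v+\tau y$. Substitution gives the formula for $y$, together with
\[
x^+=y-\frac GL,\qquad v^+=\tilde v-\frac\tau\mu G,\qquad \tau(\tilde v-x^\star)=\tau(y-x^\star)+(1-\tau)(y-x).
\]
Smoothness gives $f(x^+)\le f(y)-\|G\|^2/(2L)$. Expanding $\|v^+-x^\star\|^2$, we obtain
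\[
\Phi(x^+,w^+)\le f(y)-f^\star-\tau\langle G,y-x^\star\rangle-(1-\tau)\langle G,y-x\rangle+\frac\mu2\|\tilde v-x^\star\|^2.
\]
Now use $f(y)-\langle G,y-x^\star\rangle\le f^\star-\frac\mu2\|y-x^\star\|^2$, the inequality $f(y)-\langle G,y-x\rangle\le f(x)$, and the convexity of the squared norm.
\end{proof}

We turn to the instance used in the lower bounds. Fix a partition $\Pi$ with $|\Pi|\ge2$ and orthonormal vectors $\xi_P$, $P\in\Pi$. Give node $i\in P$ the input $a_i=\xi_P$. Let $m_{j,t}$ be the message of node $j$ in round $t$, with $m_{j,t}=0$ if the node is silent. Its neighbors receive
\begin{equation}\label{eq:gauss}
q_{j,t}=m_{j,t}+\nu_{j,t}\xi_{j,t},\qquad \nu_{j,t}=\sigma_c\|m_{j,t}\|,
\end{equation}
where the $\xi_{j,t}$ are independent Gaussian vectors with mean zero and covariance $I_p/p$. This noise satisfies Assumption~\ref{as:c}. We call the $J=|\Pi|+nT$ vectors $\xi_P$ and $\xi_{j,t}$ \emph{primitive}.

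In a span method, the memory of node $i$ is contained in the span of $a_i$ and the vectors that $i$ has received. In particular, a message of round $t$ is a combination of inputs and of primitive vectors from earlier rounds.

\begin{lem}\textbf{(Nearly orthonormal primitives)}\label{lem:gram}
Let $0<\eta<1$ and $p\ge2J^2/\eta^3$. With probability at least $1-\eta$, the primitive vectors are linearly independent and the following holds. If $\langle\cdot,\cdot\rangle_*$ is the inner product on their span that makes them orthonormal, then $\|z\|^2\ge(1-\eta)\|z\|_*^2$ for all $z$ in the span. In particular,
\begin{equation}\label{eq:snr}
\nu_{j,t}\ge\tilde\sigma\|m_{j,t}\|_*,\qquad\text{where }\tilde\sigma=\sigma_c\sqrt{1-\eta}.
\end{equation}
\end{lem}

\begin{proof}
Let $H$ be the Gram matrix of the primitive vectors. Every entry of $H-I$ has second moment at most $2/p$. By Markov's inequality, the Frobenius norm of $H-I$ exceeds $\eta$ with probability at most $2J^2/(p\eta^2)\le\eta$. Otherwise $H\succeq(1-\eta)I$.
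\end{proof}

The remaining arguments are deterministic on this event. For that reason they cover coefficients that are chosen adaptively. The next lemma constructs a direction that the nodes outside one part cannot see.

\begin{lem}\textbf{(An invisible direction)}\label{lem:gauge}
Assume the event of Lemma~\ref{lem:gram}, and fix $P\in\Pi$. Let $u$ be a vector in the span of the primitives such that $\langle u,q_{j,t}\rangle_*=0$ for all $t$ and all $j$ that cross $\Pi$. Let $\phi$ be the indicator function of $P$. Set $\psi_j=\phi_j$ if $j$ crosses $\Pi$, and otherwise let $\psi_j$ be the common value of $\phi$ on $\N_j$. Define $u'$ by its coordinates
\begin{align*}
\langle u',\xi_P\rangle_*&=\langle u,\xi_P\rangle_*,\qquad \langle u',\xi_Q\rangle_*=0\quad(Q\in\Pi,\ Q\ne P),\\
\langle u',\xi_{j,t}\rangle_*&=\psi_j\langle u,\xi_{j,t}\rangle_*+(\psi_j-\phi_j)\frac{\langle u,m_{j,t}\rangle_*}{\nu_{j,t}},
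\end{align*}
where the fraction is $0$ if $m_{j,t}=0$. Then the output of every node $i\notin P$ satisfies
\[
\|u'\|_*\,\|\hat x_i-\bar a\|_*\ge\frac{|P|}{n}\left|\langle u,\xi_P\rangle_*\right|.
\]
\end{lem}

\begin{proof}
We show by induction on the rounds that
\begin{equation}\label{eq:gauge}
\langle u',z\rangle_*=\phi_i\langle u,z\rangle_*\quad\text{for every node $i$ and every $z$ in its memory.}
\end{equation}
The identity holds for $z=a_i$. If it holds before round $t$, then it applies to $m_{j,t}$ at node $j$. Using~\eqref{eq:gauss},
\[
\langle u',q_{j,t}\rangle_*=\phi_j\langle u,m_{j,t}\rangle_*+\psi_j\nu_{j,t}\langle u,\xi_{j,t}\rangle_*+(\psi_j-\phi_j)\langle u,m_{j,t}\rangle_*=\psi_j\langle u,q_{j,t}\rangle_*.
\]
Let $i\in\N_j$. If $j$ does not cross $\Pi$, then $\psi_j=\phi_i$. If $j$ crosses $\Pi$, then $\langle u,q_{j,t}\rangle_*=0$. In both cases~\eqref{eq:gauge} holds for $z=q_{j,t}$ at node $i$, and it extends to the new memory by linearity.

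For $i\notin P$ we conclude that $\langle u',\hat x_i\rangle_*=0$. On the other hand, $\langle u',\bar a\rangle_*=\frac{|P|}n\langle u,\xi_P\rangle_*$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Main Analysis}

We first prove a lower bound that holds on every network (Theorem~\ref{thm:lower}). We match its exponent on non-bipartite networks in Theorem~\ref{thm:rate}, and we sharpen it to an exact constant on bipartite networks in Theorem~\ref{thm:bip}. Theorem~\ref{thm:echo} and Corollary~\ref{cor:dichotomy} then treat the general problem~\eqref{eq:prob}.

\begin{thm}\textbf{(Lower bound for span methods)}\label{thm:lower}
For every network and every $T\ge1$,
\[
\MSE(T)\ge\frac{\exp(-\C T/\rho)}{2n^2\left(1+\sqrt{nT}/\sigma_c\right)^2},
\]
where the numerator is $1$ if $\rho=\infty$.
\end{thm}

\begin{proof}
Let $\Pi$ attain the maximum in~\eqref{eq:rho}. Use the instance~\eqref{eq:gauss}, and assume the event of Lemma~\ref{lem:gram}. All projections and determinants below refer to $\langle\cdot,\cdot\rangle_*$.

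Let $Y$ be the list of the nonzero vectors $q_{j,t}$ whose sender crosses $\Pi$, ordered by round. It has at most $c(\Pi)T$ entries. Let $u_P$ be the component of $\xi_P$ orthogonal to $Y$, and put $\Delta_P=\|u_P\|_*^2=\langle u_P,\xi_P\rangle_*$.

We first show that some $\Delta_P$ is large. The argument is a linear-algebraic form of the Gaussian capacity bound. Let $\Gamma$ be the Gram determinant of the list that consists of the vectors $\xi_P$ followed by $Y$. Each $q_{j,t}\in Y$ has coordinate $\nu_{j,t}$ along $\xi_{j,t}$, and all preceding vectors in the list have coordinate zero there. Its distance from their span is thus at least $\nu_{j,t}$, and
\[
\Gamma\ge\prod_Y\nu_{j,t}^2.
\]
If we place $Y$ first instead, Hadamard's inequality gives
\[
\Gamma\le\prod_Y\|q_{j,t}\|_*^2\prod_{P\in\Pi}\Delta_P.
\]
By~\eqref{eq:snr}, $\|q_{j,t}\|_*^2=\|m_{j,t}\|_*^2+\nu_{j,t}^2\le(1+\tilde\sigma^{-2})\nu_{j,t}^2$. Hence $\prod_P\Delta_P\ge(1+\tilde\sigma^{-2})^{-c(\Pi)T}$, and some part $P$ satisfies
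\begin{equation}\label{eq:delta}
\Delta_P\ge(1+\tilde\sigma^{-2})^{-T/\rho}.
\end{equation}

Next, apply Lemma~\ref{lem:gauge} to this part with $u=u_P$. The vector $u'$ is the sum of two vectors. The first is obtained from $u$ by setting some coordinates to zero. The second has at most $nT$ nonzero coordinates, each of magnitude at most $\|u\|_*/\tilde\sigma$ by~\eqref{eq:snr}. Therefore $\|u'\|_*\le\sqrt{\Delta_P}\,(1+\sqrt{nT}/\tilde\sigma)$. Summing the conclusion of the lemma over $i\notin P$,
\[
\frac1n\sum_i\|\hat x_i-\bar a\|_*^2\ge\frac{(n-|P|)|P|^2}{n^3}\cdot\frac{\Delta_P}{(1+\sqrt{nT}/\tilde\sigma)^2}.
\]
The first factor is at least $(n-1)/n^3\ge1/(2n^2)$. Passing to the Euclidean norm and taking expectations loses at most a factor $(1-\eta)^2$. Insert~\eqref{eq:delta} and let $\eta\to0$, which is allowed because $\MSE(T)$ is a supremum over $p$.
\end{proof}

The proof shows what a partition costs. A broadcast that is heard in only one part can improve the error only by a polynomial factor in $T$. Exponential accuracy for all $|\Pi|$ inputs must come from the $c(\Pi)$ crossing nodes, and each of them contributes at most $\C$ per round. The next theorem shows that partitions are the only obstruction.

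\begin{thm}\textbf{(Optimal linear rate of averaging)}\label{thm:rate}
For every non-bipartite network and every $\sigma_c>0$,
\[
\frac{\C}{2000\,\rho}\le\liminf_{T\to\infty}\frac{-\ln\MSE(T)}{T}\le\limsup_{T\to\infty}\frac{-\ln\MSE(T)}{T}\le\frac{\C}{\rho}.
\]
More precisely, for every integer $S\ge0$, a span method that uses at most $16b\rho(n+S)$ rounds achieves $\E\|\hat x_i-\bar a\|^2\le9n^2\theta^{2S}$ at every node and in every dimension.
\end{thm}

\begin{proof}
The last inequality follows from Theorem~\ref{thm:lower}. For the first, take the tree of Lemma~\ref{lem:trees} with $\ell\le\lceil\rho\rceil$, so that $\ell+2\le4\rho$ and $h\le n$. Start with all registers equal to zero.

Run $2(h+S)$ collection steps. The initial residuals are the $a_i$. By~\eqref{eq:conserve} and Lemma~\ref{lem:contract}, the vector $y=\Sigma/n$ satisfies $\rms{y-\bar a}\le\theta^S$. In particular $\rms{y}\le2$.

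Then run $2(h+S)$ distribution steps for $y$. The initial discrepancies are $y$ at the root and zero elsewhere. Every node therefore reads an estimate with $\rms{\hat x_i-y}\le2n\theta^S$, and $\rms{\hat x_i-\bar a}\le3n\theta^S$.

The number of rounds is at most $4(h+S)b(\ell+2)\le16b\rho(n+S)$. As $S\to\infty$, the exponent is at least $\ln(1/\theta)/(8b\rho)$. By~\eqref{eq:capacity}, this is at least $\C/(1944\rho)$.
\end{proof}

Neither the spectral gap nor the length of the shortest odd cycle appears in Theorem~\ref{thm:rate}. Distances cause a delay, but they do not affect the exponent, because the corrections are pipelined. When there is no odd cycle and no loop, each side of the network can still act as a single agent. All of the difficulty then lies in passing one vector from each side to the other.

\begin{thm}\textbf{(Exact minimax error on bipartite networks)}\label{thm:bip}
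Let $\G$ be bipartite with sides $\V_0$ and $\V_1$, and let $\alpha_l=|\V_l|/n$. Put $A=\alpha_0\alpha_1(\sqrt{\alpha_0}+\sqrt{\alpha_1})^2$. Then
\[
\MSE(T)\ge\frac{A\sigma_c^2}{nT+2\sigma_c^2}\quad\text{for all }T\ge1,\qquad\text{and}\qquad\lim_{T\to\infty}T\cdot\MSE(T)=\frac{A\sigma_c^2}{n}.
\]
\end{thm}

\begin{proof}
\emph{Lower bound.} Use the instance~\eqref{eq:gauss} with $\Pi=\{\V_0,\V_1\}$, and assume the event of Lemma~\ref{lem:gram}. No node crosses $\Pi$. We may therefore apply Lemma~\ref{lem:gauge} with $P=\V_l$ and $u=\xi_{\V_l}$. Since $|\psi_j-\phi_j|=1$ for all $j$, we have
\[
\|u'\|_*^2=1+I_l,\qquad I_l=\sum_{j,t}\frac{\langle\xi_{\V_l},m_{j,t}\rangle_*^2}{\nu_{j,t}^2}.
\]
Every node outside $\V_l$ thus has $\|\hat x_i-\bar a\|_*^2\ge\alpha_l^2/(1+I_l)$. Bessel's inequality and~\eqref{eq:snr} give $I_0+I_1\le nT/\tilde\sigma^2$. By the Cauchy--Schwarz inequality,
\[
\frac1n\sum_i\|\hat x_i-\bar a\|_*^2\ge\alpha_0\alpha_1\left(\frac{\alpha_0}{1+I_0}+\frac{\alpha_1}{1+I_1}\right)\ge\frac{A}{2+nT/\tilde\sigma^2}.
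\]
Take expectations and let $\eta\to0$ as before.

\emph{Upper bound.} The network and $\sigma_c$ are fixed. All estimates below are in $\rms{\cdot}$, and they are uniform in the dimension, the inputs and the noise.

Each side is spanned by a two-step tree, by Lemma~\ref{lem:rho}. Collection on the tree of $\V_0$ brings a sum to a node of $\V_0$. Distribution on the tree of $\V_1$ then lets every node of $\V_0$ read this sum. Take $S=\lceil\sqrt T\rceil$ in Lemma~\ref{lem:contract}. In $O(\sqrt T)$ rounds, all nodes of a side can then learn any given sum of $O(1)$-sized vectors held on that side, with error $o(1/T)$. We call this operation \emph{pooling}. It is used a bounded number of times below, and we absorb its errors into the remainders.

Each side first pools the mean of its own inputs. Let $y$ be the mean on $\V_0$, so that $\|y\|\le1$. We deliver $y$ to $\V_1$ in three stages. Let $t'=\lceil T^{2/3}\rceil$, and let $t_0$ be of order $T$.
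\begin{enumerate}
\item One node of $\V_0$ broadcasts its copy of $y$ for $t'$ rounds. A neighbor averages what it hears, and $\V_1$ pools the result $z$. Then $\rms{z-y}=O(T^{-1/3})$.
\item For $t_0$ rounds, every node of $\V_0$ broadcasts its copy of $y$, and every node of $\V_1$ broadcasts its copy of $z$. Each sender is assigned one listener, which averages its broadcasts. By pooling, $\V_1$ learns $y+\bar\omega_0$ and $\V_0$ learns $z+\bar\omega_1$. Here $\bar\omega_l$ is the mean of the $|\V_l|t_0$ errors in the broadcasts of $\V_l$.
\item One node of $\V_0$ broadcasts its copy of $y-z-\bar\omega_1$ for $t'$ rounds. This vector has size $O(T^{-1/3})$, so a neighbor obtains it with error $O(T^{-2/3})$. After adding $z$ and pooling, $\V_1$ knows $y-\bar\omega_1$ with error $o(T^{-1/2})$.
\end{enumerate}
Side $\V_1$ combines its two estimates of $y$ with weights $\alpha_0$ and $\alpha_1$. Up to $o(T^{-1/2})$, the resulting error is $\alpha_0\bar\omega_0-\alpha_1\bar\omega_1$. This is a signed mean of $nt_0$ orthogonal vectors, each with second moment at most $\sigma_c^2(1+o(1))$. The mean squared error is therefore at most $\sigma_c^2(1+o(1))/(nt_0)$.

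We deliver the mean on $\V_1$ to $\V_0$ in the same way, with $t_1$ in place of $t_0$. The remaining operations take $o(T)$ rounds, so we can arrange $t_0+t_1=T-o(T)$. Each node outputs the sum of its estimates of the two means, weighted by $\alpha_0$ and $\alpha_1$. The error averaged over the nodes is at most
\[
(1+o(1))\frac{\sigma_c^2}{n}\left(\frac{\alpha_1\alpha_0^2}{t_0}+\frac{\alpha_0\alpha_1^2}{t_1}\right).
\]
Choosing $t_l$ proportional to $\sqrt{\alpha_l}$, up to rounding, gives $(1+o(1))A\sigma_c^2/(nT)$.
\end{proof}

We now return to problem~\eqref{eq:prob} with stochastic gradients.

\begin{thm}\textbf{(Convergence of ECHO)}\label{thm:echo}
Let $\G$ be non-bipartite, and run ECHO on a spanning two-step tree with load $\ell$ and diameter $h$. Then for all $i$ and $k\ge0$,
\[
\E\|\hat y_{i,k}-x^\star\|^2\le6\kappa R^2\left(1-\frac1{4\sqrt\kappa}\right)^k.
\]
For $0<\varepsilon\le R^2$, every node reaches mean squared error $\varepsilon$ after $K\le\lceil4\sqrt\kappa\ln(6\kappa R^2/\varepsilon)\rceil$ iterations. This takes
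\[
O\left(\ell\left[(1+\sigma_c^2)h+\frac{\ln(n\kappa)}{\C}\right]K\right)\ \text{rounds}\qquad\text{and at most}\qquad K+\frac{512\,\sigma_g^2}{n\mu^2\varepsilon}\ \text{queries per node.}
\]
\end{thm}

\begin{proof}
Let $\Phi_k=\Phi(x_k,w_k)$ and $\lambda=n\theta^S\le1/(65\kappa\sqrt n)$. We will use the bounds
\begin{equation}\label{eq:basic}
U_{k-1}\le1.2\,U_k,\qquad \frac{\sigma_g}{\sqrt{B_k}}\le\frac{\sqrt n\,LU_k}{4},
\end{equation}
which follow from the definitions. We prove three statements by induction on $k$.
\begin{enumerate}
\item[(a)] $\E\Phi_k\le\mu U_k^2$.
\item[(b)] After distribution in iteration $k$, all $\rms{\delta_j}$ and all $\rms{\hat y_{i,k}-y_k}$ are at most $5\lambda U_k\le U_k$.
\item[(c)] After collection in iteration $k$, $\sum_{i\neq o}\rms{r_i}\le8\sqrt n\,\lambda LU_k\le LU_k$.
\end{enumerate}
Statement (a) holds for $k=0$, because
\[
\Phi_0\le2(f(0)-f^\star)\le\frac2n\sum_i\left(f_i(0)-\min f_i\right)\le LR^2.
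\]
Assume (a) for all indices up to $k$, and (b) and (c) for all smaller indices.

\emph{Proof of (b).} By (a) and strong convexity, $x_k$ and $v_k$ are within $\sqrt2U_k$ of $x^\star$ in $\rms{\cdot}$. By Lemma~\ref{lem:nesterov}, $y_k$ is a convex combination of them, so
\begin{equation}\label{eq:yk}
\rms{y_k-x^\star}\le\sqrt2\,U_k.
\end{equation}
For $k\ge1$ it follows that $\rms{y_k-y_{k-1}}\le3.2U_k$. Replacing $y_{k-1}$ by $y_k$ changes only the discrepancy at the root. Before distribution, all discrepancies are thus at most $U_{k-1}+3.2U_k\le5U_k$. For $k=0$ they are zero. Lemma~\ref{lem:contract} gives (b).

\emph{Proof of (c).} For $k\ge1$, statement (b) gives $\rms{\hat y_{i,k}-\hat y_{i,k-1}}\le5.4U_k$. By smoothness and~\eqref{eq:basic},
\[
\rms{g_{i,k}-g_{i,k-1}}\le5.4LU_k+0.55\sqrt n\,LU_k\le6\sqrt n\,LU_k.
\]
Changing the inputs adds this difference to $r_i$. Before collection, all residuals are thus at most $LU_{k-1}+6\sqrt nLU_k\le8\sqrt nLU_k$. The same bound holds for $k=0$, where $r_i=g_{i,0}$ and $\|\nabla f_i(0)\|\le LR\le LU_0$. Lemma~\ref{lem:contract} gives (c).

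\emph{Proof of (a) for $k+1$.} By~\eqref{eq:conserve}, $\hat g_k=\nabla f(y_k)+\bar\zeta_k+e_k$, where
\[
\bar\zeta_k=\frac1n\sum_i\left(g_{i,k}-\nabla f_i(\hat y_{i,k})\right),\qquad e_k=\frac1n\sum_i\left(\nabla f_i(\hat y_{i,k})-\nabla f_i(y_k)\right)-\frac1n\sum_{i\neq o}r_i.
\]
Given everything before the queries of iteration $k$, the vector $\bar\zeta_k$ has mean zero and second moment at most $\sigma_g^2/(nB_k)$. By (b) and (c),
\[
\rms{e_k}\le13\lambda LU_k\le\mu U_k/5.
\]
Let $\varphi(z)$ be the value that $\Phi_{k+1}$ would take if $\hat g_k$ were $\nabla f(y_k)+z$. Lemma~\ref{lem:nesterov} gives $\varphi(0)\le(1-\tau)\Phi_k$. The perturbation $z$ shifts $x_{k+1}$ by $-z/L$ and $v_{k+1}$ by $-z/(\tau L)$. Hence $\varphi$ is nonnegative and has a $(2/L)$-Lipschitz gradient, which implies $\|\nabla\varphi\|^2\le4\varphi/L$. Consequently,
\[
\E\varphi(\bar\zeta_k)\le(1-\tau)\E\Phi_k+\frac{\sigma_g^2}{LnB_k},\qquad \varphi(\bar\zeta_k+e_k)\le\left(1+\frac\tau2\right)\varphi(\bar\zeta_k)+\frac{3\|e_k\|^2}{\tau L},
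\]
where the second bound uses Young's inequality. Combining the two bounds with the choice of $B_k$ and with $\mu=\tau^2L$,
\[
\E\Phi_{k+1}\le\left(1-\frac\tau2+\frac\tau8+\frac{3\tau}{25}\right)\mu U_k^2\le\mu U_{k+1}^2.
\]
This completes the induction. By (b) and~\eqref{eq:yk}, $\E\|\hat y_{i,k}-x^\star\|^2\le(1+\sqrt2)^2U_k^2\le6U_k^2$.

\emph{Complexity.} Let $K$ be the first index with $6U_K^2\le\varepsilon$. Then $K\ge1$, it obeys the stated bound, and $U_K^2\ge\varepsilon/8$. The number of queries per node is
\[
\sum_{k<K}B_k\le K+\frac{16\sigma_g^2}{n\tau L\mu}\cdot\frac{4}{\tau U_K^2}\le K+\frac{512\,\sigma_g^2}{n\mu^2\varepsilon}.
\]
Each iteration takes at most $4b(\ell+2)(h+S)$ rounds, and one more distribution produces $\hat y_{i,K}$. The bound on rounds follows from $b=O(1+\sigma_c^2)$ and~\eqref{eq:capacity}.
\end{proof}

The term $\sigma_g^2/(n\mu^2\varepsilon)$ is the statistical cost of estimating a Gaussian mean from the samples of all $n$ nodes. Its order cannot be improved as $\varepsilon\to0$, even with exact communication.

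For bounded $d$ and bounded $\sigma_c$, we have $\ln n=O(D)$. The second tree of Lemma~\ref{lem:trees} then gives
\[
O\left((D+\ln\kappa)\sqrt\kappa\,\ln(\kappa R^2/\varepsilon)\right)
\]
rounds. On paths, and for $\kappa$ above an absolute constant, span methods need $\Omega(D\sqrt\kappa\ln(1/\varepsilon))$ rounds as $\varepsilon\to0$ even with exact communication~\cite{scaman}. A path with a single loop is non-bipartite. On that network ECHO therefore matches the noiseless lower bound as $\varepsilon\to0$, provided that $\ln\kappa=O(D)$.

\begin{cor}\textbf{(When linear convergence is possible)}\label{cor:dichotomy}
Fix $0<\mu\le L$, $R>0$ and $\sigma_c>0$, and allow any number of gradient queries. There is a span method whose mean squared error decreases geometrically in the number of rounds, uniformly over all dimensions, problems and noise satisfying Assumptions~\ref{as:f}--\ref{as:g}, if and only if $\G$ has an odd cycle or a loop. In that case, such a method needs at least $(1-o(1))\rho\ln(1/\varepsilon)/\C$ rounds in the worst case to reach error $\varepsilon\to0$.
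\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{thm:echo}. The problem class contains the functions $\frac\mu2\|x-Ra_i\|^2$ with exact gradients, for which the minimax error is $R^2\,\MSE(T)$. Theorems~\ref{thm:bip} and~\ref{thm:lower} give the other two claims.
\end{proof}

\begin{rem}\textbf{(Noise of fixed variance)}\label{rem:fixed}
In~\cite{source,zhao} the noise variance is bounded by a constant $\sigma^2$ that does not depend on the message. Suppose that this is the case, and that messages must satisfy the power limit $\E\|m\|^2\le W$. Then the convergence guarantees of Theorems~\ref{thm:rate} and~\ref{thm:echo} remain valid with $\sigma_c^2=\sigma^2/W$.

Indeed, their proofs supply a deterministic bound $M'\ge\rms{m}$ for every message. The sender multiplies the message by $\sqrt W/M'$, and the listeners undo this scaling. The power limit is met, and the rescaled error has mean zero and second moment at most $\sigma_c^2M'^2$. This yields~\eqref{eq:echo}, which is the only property of the noise used in those proofs.
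\end{rem}

\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} evaluates the results on several networks. The first row is the setting of the error-corrected S-NEAR-DGD update in~\cite{source}. Networks without loops are the setting in which nodes have no access to their own distorted broadcasts.

\begin{table}[ht]
\centering
\begin{tabular}{l c c}
\hline
\textbf{Network} & $\rho$ & $\MSE(T)$ as $T\to\infty$\\
\hline
Any network with a loop at every node & $1$ & $\exp(-\Theta(\C T))$\\
Odd ring, complete graph with $n\ge3$, any regular non-bipartite graph & $1$ & $\exp(-\Theta(\C T))$\\
Tree or grid of bounded degree with one loop & $O(1)$ & $\exp(-\Theta(\C T))$\\
Star with a loop at the center, or with one edge between two leaves & $\Theta(n)$ & $\exp(-\Theta(\C T/n))$\\
Even ring, hypercube, any bipartite graph with equal sides & $\infty$ & $(1+o(1))\,\sigma_c^2/(2nT)$\\
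\hline
\end{tabular}
\caption{Minimax averaging error of span methods.}\label{tab:examples}
\end{table}

All rows except the fourth follow directly from Lemma~\ref{lem:rho} and Theorems~\ref{thm:rate} and~\ref{thm:bip}. For the fourth row, make each pendant leaf its own part, and put the remaining nodes in one part. Only the center crosses this partition, so $n-2\le\rho\le d\le n$. These networks have diameter at most two, yet their exponent is smaller by a factor of order $n$ than with full error correction. The reason is that every pendant leaf needs its own feedback, and all of it has to pass through the broadcasts of the center.

\section{Conclusion}\label{sec:conclusion}

For span methods under broadcast noise that is common to all neighbors, a node does not have to observe its own distortion in order for the network to converge linearly. A neighbor's retransmission provides the missing feedback, and this feedback connects the whole network exactly when there is an odd cycle or a loop. For averaging, we have determined the optimal exponent up to an absolute constant on every such network, and the exact asymptotic error on all other connected undirected networks. For smooth strongly convex problems, the same mechanism gives accelerated linear convergence with a linear speedup in the number of samples.

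Several questions remain open. We have not found the exact constant in Theorem~\ref{thm:rate}. The round bound of Theorem~\ref{thm:echo} multiplies the load, the tree diameter and $\sqrt\kappa$, and we have not shown that this product is necessary when the load is large. Finally, our algorithms use a tree that is computed in advance, and it would be useful to attain the same rates without one.

\appendix

In this appendix we extend the criterion of Corollary~\ref{cor:dichotomy} to strongly connected directed networks. As before, $\N_j$ is the set of nodes that hear $j$, but we no longer assume symmetry. The two-step graph still joins two nodes if they belong to a common set $\N_j$.

\begin{cor}\textbf{(Directed networks)}
On a strongly connected directed network, linear convergence in the sense of Corollary~\ref{cor:dichotomy} is possible if and only if the two-step graph is connected.
\end{cor}

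\begin{proof}
The proofs of Lemmas~\ref{lem:gram} and~\ref{lem:gauge} and of Theorem~\ref{thm:lower} do not use symmetry. If the two-step graph is disconnected, then no node crosses the partition into its components. Hence $\rho=\infty$ and $\MSE(T)=\Omega(1/T)$.

Suppose that the two-step graph is connected. Every node has a listener, so the graph that joins two nodes when they have a common listener is connected too. For collection, use a spanning tree of the two-step graph. The two endpoints of each edge hear a common hub, as required. For distribution, use a spanning tree of the second graph, rooted at a node $o'$ that $o$ hears. Each discrepancy is then known to some node, and each node reads the register of a node that it hears.

To echo a vector through $j$, forward it along a directed path to $j$, and let $j$ broadcast it. This takes at most $n$ hops. Repeat each hop $b'$ times, where $b'$ satisfies $(1+\sigma_c^2/b')^n-1\le\theta^2$. Then~\eqref{eq:echo} holds, and all nodes of $\N_j$ obtain the same result. If the echoes are performed one after another, each step takes a number of rounds that depends only on $n$ and $\sigma_c$. Lemma~\ref{lem:contract} and the error bound of Theorem~\ref{thm:echo} now apply with $h=n$.
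\end{proof}

\end{document}
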